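# The exact inertial threshold of a proximal point algorithm for minimization, equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial proximal algorithms for common solution problems are often analysed under a summability condition on the unknown iterates. We find the largest inertia for which this condition can be dropped. Suppose that a solution exists, that the inertial parameters are nondecreasing with limit $\theta<1$, and that the proximal step sizes satisfy $\lambda_{n+1}\le q\lambda_n$. For convex minimization alone, with $\sum\lambda_n=\infty$, weak convergence holds for all such data if and only if $\theta\le (q+1)/(3q-1)$. Above this value the method can cycle on a polyhedral function in finite dimensions, with periodic step sizes. Thus the Alvarez–Attouch constant $1/3$ is optimal for convex minimization with arbitrary step sizes. We also find the exact threshold of the three-problem algorithm of Tiammee and Tiammee, for constant averaging weights, step sizes bounded away from zero (but not necessarily from above), and quasi-nonexpansive mappings satisfying the NST and demiclosedness conditions. There the proximal step costs no inertia until $q$ passes a critical value.

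*Mathematics Subject Classification.* 47H09; 47J25; 90C25.

*Key words and phrases.* inertial proximal point algorithm; convex minimization problem; equilibrium problem; quasi-nonexpansive mapping; variable step sizes.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $g:H\to(-\infty,\infty]$ is proper, convex and lower semi-continuous. For $\lambda>0$ put
$$J_\lambda x=\operatorname*{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].$$
The proximal point algorithm $x_{n+1}=J_{\lambda_n}x_n$ is due to Martinet [15] and Rockafellar [18]. When $g$ has a minimizer, the single condition $\sum\lambda_n=\infty$ gives weak convergence [8], although norm convergence may fail [11].

The inertial version of the method is
$$x_{n+1}=J_{\lambda_n}\big(x_n+\theta_n(x_n-x_{n-1})\big).\tag{1.1}$$
In 2000, Alvarez [1] proved weak convergence for $\sup\theta_n<1$, when the step sizes lie in a compact subset of $(0,\infty)$ and $\theta_n/\lambda_n$ is nonincreasing. In 2001, Alvarez and Attouch [2] allowed arbitrary step sizes bounded away from zero, for nondecreasing $\theta_n$ with $\sup\theta_n<1/3$. Their proof uses only the monotonicity of $\partial g$. So it does not tell us whether convexity permits more inertia, or what happens between these two results.

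Minimization is often coupled with two further problems. The equilibrium problem for $f:H\times H\to\mathbb R$ asks for $x$ with $f(x,y)\ge0$ for every $y$, and its solution set is written $EP(f)$. The fixed point problem for a mapping $T$ asks for a point of $F(T)=\{x:Tx=x\}$. In 2024, Tiammee and Tiammee [19] proposed an inertial algorithm, (3.1) below, for a common solution of the three problems. Their convergence theorem assumes that
$$\sum_{n}\theta_n\|x_n-x_{n-1}\|<\infty.\tag{1.2}$$
For constant $\theta_n>0$, this hypothesis already implies norm convergence. One can avoid it by regarding a whole iteration as one averaged mapping, as in [3, 14, 16], but the special nature of the proximal step is then lost.

We determine how much inertia can be used without (1.2). The answer depends on two numbers. The first is a bound $q\in[1,\infty]$ for $\lambda_{n+1}/\lambda_n$; decreases of the step size are unrestricted. The second is an explicit constant $\sigma\ge0$ measuring the steps other than the proximal one. Define
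$$\Theta(q,\sigma)=\sup\Big\{\theta\in[0,1):\ \theta(1+\theta)\le\frac{(1-\theta+\mu)^2}{1+\sigma}-\mu^2\ \text{ for some real } 0\le\mu\le\frac1{q-1}\Big\},\tag{1.3}$$
where $1/0=\infty$ and $1/\infty=0$. Under the standing assumptions of Section 3, and for nondecreasing $\theta_n$ with limit $\theta<1$, we prove the following.

- If $\theta\le\Theta(q,\sigma)$ and the step sizes are bounded away from zero, the algorithm of [19] converges weakly, even for quasi-nonexpansive mappings (Theorem 3.1). For constant averaging weights and any larger $\theta<1$, there are such data with unbounded iterates (Theorem 3.3). When $q>1$, these examples use geometrically growing step sizes.
- For (1.1) the threshold is $(q+1)/(3q-1)$, and $\sum\lambda_n=\infty$ can replace the lower bound on the step sizes (Theorem 3.2). The formula joins the constant $1$ of [1] to the constant $1/3$ of [2]. It remains optimal for polyhedral functions and periodic step sizes, in a finite dimension depending on $\theta$ and $q$ (Theorem 3.4).

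As a consequence we obtain the exact range of constant step sizes for the inertial forward–backward method applied to a subdifferential plus a cocoercive operator (Corollary 3.1).

Several ingredients come from earlier work. We combine the distance estimate of [2] with the subgradient inequality between consecutive iterates, which underlies the energy of [1] and the weighted multipliers of [13]. Attouch and Maingé [4] showed in continuous time that a convex potential can be added to a cocoercive operator without extra damping. Our examples move slowly along a sphere, as Hundal's does [12], and use the Gaussian curve employed by Bauschke and Tung [6, 7] against norm convergence. Cycles found by convex interpolation were used for the heavy-ball method in [10]. To our knowledge, the thresholds for $1<q<\infty$ and the optimality of $1/3$ for (1.1) have not appeared in the literature.

Section 2 collects the tools, Section 3 contains the theorems, and Section 4 evaluates the thresholds.

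## 2. Preliminaries

We use the identity
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2\qquad(t\in\mathbb R)\tag{2.1}$$
and the inequality
$$\frac{\|x+y\|^2}{s+t}\le\frac{\|x\|^2}{s}+\frac{\|y\|^2}{t}\qquad(s,t>0).\tag{2.2}$$
A quotient $\|x\|^2/0$ will occur only when $x=0$, and is read as $0$. With this convention (2.2) also holds for $s=0$, $x=0$.

**Lemma 2.1** ([5]). *We have $u=J_\lambda w$ if and only if $w-u\in\lambda\partial g(u)$. In that case, for every $p\in\operatorname{dom}g$,*
$$\|u-p\|^2\le\|w-p\|^2-\|u-w\|^2-2\lambda\big(g(u)-g(p)\big).$$

The usual conditions on a bifunction are:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semi-continuous.

**Lemma 2.2** ([9]). *Assume (A1)–(A4). For $r>0$ and $u\in H$ there is a unique $y=T^f_ru$ such that $f(y,z)+\frac1r\langle z-y,y-u\rangle\ge0$ for all $z\in H$. For $p\in EP(f)$ it satisfies $\|y-p\|^2\le\|u-p\|^2-\|u-y\|^2$.*

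If $A$ is a bounded linear monotone operator, then $f(x,y)=\langle Ax,y-x\rangle$ satisfies (A1)–(A4), and $T_1^f=(I+A)^{-1}$.

**Definition 2.1.** A mapping $T$ with $F(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in F(T)$. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$; this holds for nonexpansive $T$ [5]. A family $\{T_n\}$ satisfies the *NST-condition (I) with $T$* [17] if $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$ and, for bounded $\{x_n\}$, the relation $x_n-T_nx_n\to0$ implies $x_n-Tx_n\to0$.

**Definition 2.2.** Given a nonempty set $\Omega\subset H$ and $\sigma>0$, let $\mathcal Q(\sigma)$ be the class of mappings $Q:H\to H$ with
$$\|Qx-p\|^2\le\|x-p\|^2-\frac1\sigma\|x-Qx\|^2\qquad(x\in H,\ p\in\Omega).$$
We put $\mathcal Q(0)=\{I\}$.

The following standard interpolation fact is immediate from its formula.

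**Lemma 2.3.** *Let $u_i\in H$, let $\{\xi_i\}\subset H$ be bounded, and let $g_i\ge0$ satisfy $\langle\xi_i,u_j-u_i\rangle\le g_j-g_i$ for all $i,j$. Then*
$$g(x)=\max\Big\{0,\ \sup_i\big[g_i+\langle\xi_i,x-u_i\rangle\big]\Big\}$$
*is convex and Lipschitz, $g(u_i)=g_i$, and $\xi_i\in\partial g(u_i)$.*

We now examine (1.3). For fixed $\theta\in[0,1)$ and $\sigma\ge0$, and for $\mu\ge0$, set
$$\ell=\frac{1-\theta+\mu}{1+\sigma},\qquad k=\ell-\mu,\qquad M(\mu)=(1+\sigma)\ell^2-\mu^2 .$$
Then $\ell>0$ and
$$\sigma\ell+k=1-\theta,\qquad M(\mu)=(1-\theta)\ell+\mu k=\sigma\ell^2+k^2+2\mu k,\qquad M'(\mu)=2k.\tag{2.3}$$
Call $\theta$ *admissible* if it belongs to the set in (1.3). If $(q,\sigma)=(1,0)$, every $\theta<1$ is admissible. Otherwise $M$ attains its maximum over the allowed range at
$$\mu^*=\min\{(1-\theta)/\sigma,\ 1/(q-1)\}.$$
This maximum is continuous and decreasing in $\theta$, with a nonpositive limit as $\theta\to1$. Hence in all cases $\theta\in[0,1)$ is admissible exactly when $\theta\le\Theta(q,\sigma)$. Solving the resulting equation gives
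$$\Theta(q,0)=\frac{q+1}{3q-1},\qquad 
\Theta(q,1)=\begin{cases}\dfrac13,& 1\le q\le\dfrac52,\\[2mm] \sqrt{5+\dfrac6{q-1}}-2-\dfrac1{q-1},& q\ge\dfrac52,\end{cases}\tag{2.4}$$
with the limiting values at $q=\infty$.

**Lemma 2.4.** *Let $0<\theta<1$.*

(i) *If $\theta$ is admissible, there is a real $\mu\in[0,1/(q-1)]$ with $k\ge0$, $M(\mu)\ge\theta(1+\theta)$ and $\mu(1-\theta)^2<\theta$.*

(ii) *If $\theta$ is not admissible and $1<q<\infty$, there are $\ell,k>0$ with $\sigma\ell+k=1-\theta$ and*
$$\sigma\ell^2+k^2+\frac{2k}{q-1}<\theta(1+\theta).$$

(iii) *If $\theta$ is not admissible and $q=1$, then $\sigma>0$, and $\ell=(1-\theta)/\sigma$ satisfies $\sigma\ell^2<\theta(1+\theta)$.*

*Proof.* (i) Take the least $\mu\ge0$ with $M(\mu)\ge\theta(1+\theta)$. The claims are clear if $\mu=0$. Otherwise $M(\mu)=\theta(1+\theta)$ and $2k=M'(\mu)\ge0$. By (2.3), $(1-\theta)\mu\le M(\mu)$, so $\mu(1-\theta)^2\le\theta(1-\theta^2)<\theta$.

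(ii), (iii) Use $M(\mu^*)<\theta(1+\theta)$ and (2.3). At $\mu^*$ we have $k\ge0$, and either $k=0$ or $\mu^*=1/(q-1)$. If $k=0$ in case (ii), then $\sigma>0$, and we decrease $\ell$ slightly to make $k=1-\theta-\sigma\ell$ positive. □

## 3. Main results

Our standing assumptions are:

- $g$ is proper, convex and lower semi-continuous;
- $f:H\times H\to\mathbb R$ satisfies (A1)–(A4);
- the mappings $T_n:H\to H$ are quasi-nonexpansive and satisfy the NST-condition (I) with a mapping $T$ such that $I-T$ is demiclosed at zero;
- $\Omega:=\operatorname{argmin}g\cap EP(f)\cap\bigcap_nF(T_n)\ne\emptyset$.

Starting from $x_0,x_1\in H$, the algorithm of [19] is
$$\begin{cases}
s_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\gamma_n)s_n+\gamma_nT_ns_n,\\
u_n=J_{\lambda_n}w_n,\\
y_n=T^f_{r_n}u_n,\\
z_n=(1-\beta_n)y_n+\beta_nT_ny_n,\\
x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n,\qquad n\ge1.
\end{cases}\tag{3.1}$$
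Here $\lambda_n,r_n>0$, $\alpha_n,\beta_n\in(0,1)$ and $\gamma_n\in[0,1)$. We consider three settings, each with its own constant $\sigma$.

- **(S0)** $f=0$ and $T_n=I$, so that (3.1) is (1.1). Put $\sigma=0$.
- **(S1)** $T_n=I$. Put $\sigma=1$.
- **(S2)** The general case. Put $\sigma=\sigma_1+\sigma_2$, where $\sigma_1,\sigma_2$ are finite constants such that, for all large $n$,
$$\frac{\gamma_n}{1-\gamma_n}\le\sigma_1,\qquad 1+\frac1{(1-\alpha_n)\beta_n(1-\beta_n)}+\frac{1-\alpha_n}{\alpha_n}\le\sigma_2.\tag{3.2}$$

The hypothesis that replaces (1.2) is:

- **(C)** $\{\theta_n\}$ is nonnegative and nondecreasing, its limit $\theta$ satisfies $\theta<1$ and $\theta\le\Theta(q,\sigma)$, and $\lambda_{n+1}\le q\lambda_n$ for all large $n$.

We first study the more general scheme
$$s_n=x_n+\theta_n(x_n-x_{n-1}),\quad w_n=Q_ns_n,\quad u_n=J_{\lambda_n}w_n,\quad x_{n+1}=R_nu_n.\tag{3.3}$$
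In Lemmas 3.1 and 3.2, $\Omega$ is any nonempty subset of $\operatorname{argmin}g$. We assume that $Q_n\in\mathcal Q(\sigma_1)$, $R_n\in\mathcal Q(\sigma_2)$, and that (C) holds with $\sigma=\sigma_1+\sigma_2$. Write
$$v_n=x_n-x_{n-1},\quad a_n=w_n-s_n,\quad b_n=u_n-w_n,\quad c_n=x_{n+1}-u_n,$$
so that $v_{n+1}=\theta_nv_n+a_n+b_n+c_n$.

Suppose that $\theta>0$. Fix $\mu,\ell,k$ as in Lemma 2.4(i), and put
$$k_1=\sigma_1\ell+\theta-\theta_n,\qquad k_2=\sigma_2\ell .$$
Only $k_1$ depends on $n$, and $\theta_n+k_1+k+k_2=1$. Define
$$\hat a_n=a_n-k_1v_n,\qquad\hat b_n=b_n-kv_n,\qquad e_n=c_n-k_2v_{n+1},\qquad t_n=u_n-x_n,$$
$$P_{n+1}=\ell\|v_{n+1}\|^2+\frac{\ell\|e_n\|^2}{k_2(1-k_2)}+\frac{\mu k}{1-k_2}\|t_n\|^2\ \ge0 .$$
If $k_1=0$ then $a_n=\hat a_n=0$, and if $k_2=0$ then $c_n=e_n=0$, in agreement with our convention.

**Lemma 3.1.** *Let $\theta>0$. For $n\ge2$,*
$$\frac{\ell}{k_1}\|a_n\|^2+\|b_n\|^2+\frac{\ell}{k_2}\|c_n\|^2+2\mu\langle b_n,u_n-u_{n-1}\rangle
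=P_{n+1}-P_n+\big[(1-\theta_n)\ell+\mu k\big]\|v_n\|^2+Z_n,\tag{3.4}$$
*where*
$$Z_n=\frac{\ell}{k_1}\|\hat a_n\|^2-\frac{\ell+\mu k}{1-k_2}\|\hat a_n+\hat b_n\|^2+\|\hat b_n\|^2+2\mu\langle\hat b_n,\hat a_n+\hat b_n+e_{n-1}\rangle+\frac{\ell+\mu kk_2}{k_2(1-k_2)}\|e_{n-1}\|^2 .$$
*There is $c>0$ such that $Z_n\ge c\,(\|\hat a_n\|^2+\|\hat b_n\|^2+\|e_{n-1}\|^2)$ for all large $n$.*

*Proof.* Abbreviate $v=v_n$, $\hat a=\hat a_n$, $\hat b=\hat b_n$, $e=e_{n-1}$ and $d=\hat a+\hat b$. The definitions give
$$t_n=(1-k_2)v+d,\qquad t_{n-1}=(1-k_2)v-e,\qquad u_n-u_{n-1}=t_n+c_{n-1}=v+d+e .$$
Since $v_{n+1}=t_n+c_n$, we also have
$$\frac{\|c_n\|^2}{k_2}+\frac{\|t_n\|^2}{1-k_2}=\|v_{n+1}\|^2+\frac{\|e_n\|^2}{k_2(1-k_2)}.$$
Therefore
$$\begin{aligned}
\frac{\|a_n\|^2}{k_1}&=k_1\|v\|^2+2\langle\hat a,v\rangle+\frac{\|\hat a\|^2}{k_1},\\
\|b_n\|^2&=k^2\|v\|^2+2k\langle\hat b,v\rangle+\|\hat b\|^2,\\
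\frac{\|c_n\|^2}{k_2}&=\|v_{n+1}\|^2+\frac{\|e_n\|^2}{k_2(1-k_2)}-(1-k_2)\|v\|^2-2\langle d,v\rangle-\frac{\|d\|^2}{1-k_2},\\
\langle b_n,u_n-u_{n-1}\rangle&=k\|v\|^2+\langle\hat b,v\rangle+k\langle v,d+e\rangle+\langle\hat b,d+e\rangle .
\end{aligned}$$
Multiply these lines by $\ell,1,\ell,2\mu$ and add. The terms in $\langle\hat a,v\rangle$ and $\langle\hat b,v\rangle$, other than those in $2\mu k\langle v,d+e\rangle$, cancel because $\ell=k+\mu$. Substituting
$$2(1-k_2)\langle v,d+e\rangle=\|t_n\|^2-\|t_{n-1}\|^2-\|d\|^2+\|e\|^2$$
gives (3.4).

For the lower bound, take $n$ so large that $\theta_n-\mu(1-\theta_n)^2\ge c_0$ for a fixed $c_0>0$. Put $j=(1-k_2)/(1+k)\in(0,1]$. Then
$$j-k_1=\frac{\theta_n+k(1-k_1)}{1+k}\ge\frac{c_0}2.$$
Splitting $\ell=k+\mu$, we obtain $Z_n\ge Z'+\mu Z''+\mu Z'''$, where, by (2.2) and completion of squares,
$$\begin{aligned}
Z'&:=k\Big[\frac{\|\hat a\|^2}{k_1}-\frac{\|d\|^2}{1-k_2}\Big]+\|\hat b\|^2\ \ge\ \frac{\theta_n}{\theta_n+k}\|\hat b\|^2,\\
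Z''&:=\frac{\|\hat a\|^2}{k_1}-\frac{\|d\|^2}{j}+2\langle\hat b,d\rangle
=\frac{\|\hat a\|^2}{k_1}-\frac{\|\hat a+(1-j)\hat b\|^2}{j}+j\|\hat b\|^2\ \ge\ \Big[j-\frac{(1-j)^2}{j-k_1}\Big]\|\hat b\|^2,\\
Z'''&:=\frac{\|e\|^2}{k_2(1-k_2)}+2\langle\hat b,e\rangle\ \ge\ -k_2(1-k_2)\|\hat b\|^2\ \ge\ -j\|\hat b\|^2 .
\end{aligned}$$
The last inequality uses $k_2(1+k)\le k_2+k\le1$. With $m=k+k_2\le1-\theta_n$, we have
$$\frac{(1-j)^2}{j-k_1}=\frac{m^2}{(1+k)\big(\theta_n+k(\theta_n+m)\big)}\le\frac{(1-\theta_n)^2}{\theta_n+k},$$
because the middle expression increases with $m$. Hence
$$Z_n\ge\frac{\theta_n-\mu(1-\theta_n)^2}{\theta_n+k}\|\hat b\|^2\ge c_0\|\hat b\|^2.\tag{3.5}$$
Next, $(\ell+\mu k)/(1-k_2)\le\ell/j$, and $1/k_1-1/j\ge j-k_1$ when $k_1>0$. So the terms of $Z_n$ that do not contain $\hat b$ sum to at least $\frac12\ell c_0\|\hat a\|^2+\ell\|e\|^2$. The other terms have coefficients independent of $n$. Young's inequality gives
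$$Z_n\ge\tfrac14\ell c_0\|\hat a\|^2+\tfrac12\ell\|e\|^2-C\|\hat b\|^2$$
for a constant $C$. Together with (3.5), this proves the claim. □

**Lemma 3.2.** *The sequence $\{x_n\}$ generated by (3.3) is bounded, the vectors $v_n,a_n,b_n,c_n$ tend to $0$, and at most one weak cluster point of $\{x_n\}$ belongs to $\Omega$.*

*Proof.* Let $p\in\Omega$, $\phi_n=\|x_n-p\|^2$ and $G_n=\lambda_n(g(u_n)-g(p))$. By (2.1), Definition 2.2 and Lemma 2.1,
$$\phi_{n+1}\le\phi_n+\theta_n(\phi_n-\phi_{n-1})+\theta_n(1+\theta_n)\|v_n\|^2-\frac{\|a_n\|^2}{\sigma_1}-\|b_n\|^2-\frac{\|c_n\|^2}{\sigma_2}-2G_n.\tag{3.6}$$
If $\theta=0$, then $\phi_n$ is nonincreasing and all the assertions follow from (3.6). Assume $\theta>0$. Since $-b_n\in\lambda_n\partial g(u_n)$,
$$\langle b_n,u_n-u_{n-1}\rangle\le\lambda_n\big(g(u_{n-1})-g(p)\big)-G_n.\tag{3.7}$$
Define
$$\Phi_n=\phi_n-\theta_n\phi_{n-1}+P_n+2(1+\mu)G_{n-1},\qquad\Lambda_n=(1+\mu)\lambda_{n-1}-\mu\lambda_n .$$
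Add $2\mu$ times (3.7) to (3.6) and apply (3.4). Since $k_1\ge\sigma_1\ell$, $\theta_{n+1}\ge\theta_n$ and $(1-\theta_n)\ell+\mu k\ge M(\mu)\ge\theta_n(1+\theta_n)$, we get
$$\Phi_{n+1}\le\Phi_n-Z_n-2\Lambda_n\big(g(u_{n-1})-g(p)\big).\tag{3.8}$$
For $n\ge n_0$, say, we have $Z_n\ge0$, and also $\Lambda_n\ge0$ because $\mu\le1/(q-1)$. Thus $\phi_n\le\theta\phi_{n-1}+\Phi_{n_0}$ for $n\geq n_0$, and $\{x_n\}$ is bounded. As $\Phi_n\ge-\phi_{n-1}$, the sequence $\{\Phi_n\}$ converges. Consequently $Z_n\to0$ and
$$\sup_nG_n<\infty,\qquad\sum_{n\ge n_0}\Lambda_n\big(g(u_{n-1})-\min g\big)<\infty.\tag{3.9}$$

By Lemma 3.1, $\hat a_n,\hat b_n,e_n\to0$. Hence
$$(1-k_2)(v_{n+1}-v_n)=\hat a_n+\hat b_n+e_n\to0.$$
For each fixed $N$ this gives $x_{n+N}-x_n-Nv_n\to0$. Since $\{x_n\}$ is bounded and $N$ is arbitrary, $v_n\to0$. Therefore $a_n,b_n,c_n\to0$.

Finally, let $p,p'\in\Omega$ and $\delta_n=\|x_n-p\|^2-\|x_n-p'\|^2$. Subtracting the two corresponding sequences $\Phi_n$ shows that $\delta_n-\theta_n\delta_{n-1}$ converges. Since $\{\delta_n\}$ is bounded and $\theta_n\to\theta<1$, the sequence $\{\delta_n\}$ converges. So $\langle x_n,p-p'\rangle$ converges. If both points are weak cluster points, then $\|p-p'\|^2=0$. □

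We can now prove convergence without (1.2).

**Theorem 3.1.** *In any of the settings (S0), (S1), (S2), assume (C), $\inf\lambda_n>0$ and $\inf r_n>0$. Then every sequence generated by (3.1) converges weakly to a point of $\Omega$.*

*Proof.* By (2.1), the mapping $s_n\mapsto w_n$ belongs to $\mathcal Q(\gamma_n/(1-\gamma_n))$. For $p\in\Omega$, Lemma 2.2 and two applications of (2.1) give
$$\begin{aligned}\|x_{n+1}-p\|^2\le\|u_n-p\|^2&-\|y_n-u_n\|^2-(1-\alpha_n)\beta_n(1-\beta_n)\|T_ny_n-y_n\|^2\\&-\alpha_n(1-\alpha_n)\|T_nz_n-T_ny_n\|^2 .\end{aligned}\tag{3.10}$$
Moreover,
$$c_n=(y_n-u_n)+(T_ny_n-y_n)+(1-\alpha_n)(T_nz_n-T_ny_n).$$
By (2.2), in (S2) the mapping $u_n\mapsto x_{n+1}$ therefore belongs to $\mathcal Q(\sigma_2)$ for large $n$. In (S1) take $(\sigma_1,\sigma_2)=(0,1)$, and in (S0) take $(0,0)$. After discarding finitely many terms, Lemma 3.2 applies.

Let $\bar x$ be a weak cluster point of $\{x_n\}$. It suffices to show that $\bar x\in\Omega$. Since $c_n\to0$ and the sequences are bounded, (3.10) and (3.2) give $y_n-u_n\to0$ and $T_ny_n-y_n\to0$. In particular, $u_n$ and $y_n$ converge weakly to $\bar x$ along the same subsequence as $x_n$. The NST-condition and demiclosedness yield $\bar x\in F(T)\subset\bigcap_nF(T_n)$.

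Next, $g(u_n)-g(p)\le\|b_n\|\,\|u_n-p\|/\lambda_n\to0$, so $\bar x$ minimizes $g$.

By (A2), $f(z,y_n)\le r_n^{-1}\langle z-y_n,y_n-u_n\rangle\to0$ for every $z$. Hence $f(z,\bar x)\le0$ by (A4). For $z_t=tz+(1-t)\bar x$ with $0<t<1$, it follows that $0=f(z_t,z_t)\le tf(z_t,z)$. Now (A3) gives $f(\bar x,z)\ge0$, that is, $\bar x\in EP(f)$. □

For minimization alone, the classical condition on the step sizes is enough.

**Theorem 3.2.** *Let $g$ have a minimizer and let $1\le q\le\infty$. Suppose that $\sum\lambda_n=\infty$ and that $\lambda_{n+1}\le q\lambda_n$ for all large $n$. Let $\theta_n\ge0$ be nondecreasing with limit $\theta<1$, where*
$$\theta\le\frac{q+1}{3q-1}\qquad(\theta\le1/3\text{ if }q=\infty).$$
*Then every sequence generated by (1.1) converges weakly to a minimizer of $g$.*

*Proof.* The case $\theta=0$ is in [8]. Let $\theta>0$ and apply Lemma 3.2 with $Q_n=R_n=I$ and $\Omega=\operatorname{argmin}g$. Here $u_{n-1}=x_n$ and $P_n\to0$. Fix a real number $\delta>\min g$.

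We claim that $g(x_m)\le\delta$ for infinitely many $m$. Otherwise (3.9) shows that $\{\lambda_n\}$ is bounded and $\sum\Lambda_n<\infty$. Since $\Lambda_n=\lambda_{n-1}+\mu(\lambda_{n-1}-\lambda_n)$, this contradicts $\sum\lambda_n=\infty$.

For large $n$, let $m=m(n)\le n$ be the last index with $g(x_m)\le\delta$. Then $m(n)\to\infty$. Because $Q_n=R_n=I$, inequalities (3.6)–(3.8) hold for every $p\in\operatorname{dom}g$. Apply them with $p=x_m$. We have $g(x_i)\ge g(p)$ for $m\le i\le n$, and so
$$\phi_i-\theta\phi_{i-1}\le\Phi_i\le\Phi_m\le P_m\qquad(m<i\le n).$$
Since $\phi_m=0$, we obtain $\|x_n-x_{m(n)}\|^2\le P_{m(n)}/(1-\theta)\to0$. Every weak cluster point therefore lies in the closed convex set $\{g\le\delta\}$. As $\delta$ is arbitrary, it is a minimizer, and Lemma 3.2 completes the proof. □

We turn to optimality. Call a real Laurent polynomial $\tau(\zeta)=\sum_i\tau_i\zeta^i$ *normalized* if $\tau(1)=1$, and define its mean and variance by
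$$E(\tau)=\sum_i i\tau_i,\qquad V(\tau)=\sum_i i^2\tau_i-E(\tau)^2 .$$
Coefficients may be negative, so every pair $(E,V)\in\mathbb R^2$ occurs. Both quantities are additive under products. The mean is affine, and
$$V\big((1-t)\tau+t\tau'\big)=(1-t)V(\tau)+tV(\tau')+t(1-t)\big(E(\tau)-E(\tau')\big)^2.\tag{3.11}$$

For $\varepsilon>0$ we use two models, each consisting of an orthogonal operator $S$ and a unit vector $\psi$.

- In the *Gaussian model*, $H=L^2(\mathbb R)$, $\psi(t)=(2/\pi)^{1/4}e^{-t^2}$, and $S$ is translation by $\varepsilon$. Then $\langle\psi,S^j\psi\rangle=\Psi(\varepsilon j)$, where $\Psi(t)=e^{-t^2/2}$.
- In the *planar model*, $H=\mathbb C=\mathbb R^2$, $\psi=1$, and $S$ is multiplication by $e^{\mathrm i\varepsilon}$.

In both models $\langle\psi,S^j\psi\rangle=1-\varepsilon^2j^2/2+O(\varepsilon^4)$ for fixed $j$. Hence, for normalized $\tau,\tau'$,
$$\begin{aligned}\|\tau(S)\psi\|^2&=1-\varepsilon^2V(\tau)+O(\varepsilon^4),\\ \|\tau(S)\psi-\tau'(S)\psi\|^2&=\varepsilon^2\big(E(\tau)-E(\tau')\big)^2+O(\varepsilon^4).\end{aligned}\tag{3.12}$$

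**Lemma 3.3.** *Let $1<q<\infty$. Let $U$ and $W_\rho$, $\rho\ge1$, be real Laurent polynomials with exponents in a fixed finite set and coefficients continuous in $\rho$. Suppose that $U$ and $W_1$ are normalized and that*
$$k:=E(U)-E(W_1)>0,\qquad V(U)-V(W_1)>k^2+\frac{2k}{q-1}.$$
*In the Gaussian model put $y_n=\rho^nS^n\psi$, $u_n=U(S)y_n$ and $d_n=W_\rho(S)y_n-u_n$ for $n\in\mathbb Z$. For every sufficiently small $\varepsilon$ there are $\kappa,\delta>0$ such that, for all $\rho>1$ close enough to $1$, the numbers $g_n=\kappa(\rho^2/q)^n$ satisfy*
$$\begin{aligned}\langle d_n,u_m-u_n\rangle&\le q^n(g_m-g_n)-\delta\rho^{2n}\qquad(m\ne n),\\ \langle d_n,-u_n\rangle&\le-q^ng_n-\delta\rho^{2n}.\end{aligned}\tag{3.13}$$

*Proof.* Put $\Gamma=\frac12\big(V(U)-V(W_1)-k^2\big)$ and choose $G$ with
$$\frac k{q-1}<G<\min\Big\{\Gamma,\frac{qk}{q-1}\Big\}.$$
There is $\delta_0>0$ such that $\Gamma-G$, $G(\tilde q-1)-k$ and $k-G(1-1/\tilde q)$ are at least $3\delta_0$ for all $\tilde q$ near $q$. The convex function $j\mapsto G(\tilde q^{-j}-1)+kj$ vanishes at $0$ and is at least $3\delta_0$ at $\pm1$. Thus
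$$\max\{-kj,-\Gamma\}\le G(\tilde q^{-j}-1)-3\delta_0\qquad(j\in\mathbb Z\setminus\{0\}).\tag{3.14}$$

Let $K_\rho(j)=\langle d_0,u_j\rangle$. Then $K_1(j)=\sum_ih_i\Psi(\varepsilon(j+i))$, where $\sum_ih_i\zeta^i=(W_1-U)(\zeta^{-1})\,U(\zeta)$. These coefficients satisfy
$$\sum_i h_i=0,\qquad \sum_i ih_i=k,\qquad \sum_i i^2h_i=-2\Gamma.$$
Since $\Psi'''$ is bounded, Taylor's formula gives, uniformly in $j\in\mathbb Z$,
$$\varepsilon^{-2}K_1(j)=\big(\Gamma(1-\varepsilon^2j^2)-kj\big)\Psi(\varepsilon j)+O(\varepsilon)\le\max\{\Gamma-kj,0\}+O(\varepsilon).$$
In particular, $\varepsilon^{-2}K_1(0)=\Gamma+O(\varepsilon)$.

For fixed $\varepsilon$, the Gaussian decay of $\Psi$ implies that $K_\rho\to K_1$ uniformly on $\mathbb Z$ as $\rho\downarrow1$. Take $\varepsilon$ small and then $\rho$ close to $1$. By (3.14) with $\tilde q=q/\rho^2$,
$$K_\rho(j)-K_\rho(0)\le\varepsilon^2\big[G(\tilde q^{-j}-1)-\delta_0\big]\quad(j\ne0),\qquad -K_\rho(0)\le-\varepsilon^2(G+\delta_0).$$
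Since $\langle d_n,u_m\rangle=\rho^{2n}K_\rho(m-n)$, this is (3.13) with $\kappa=\varepsilon^2G$ and $\delta=\varepsilon^2\delta_0$. □

**Theorem 3.3.** *Consider (S0), (S1), or (S2) with constant $\alpha,\beta\in(0,1)$, $\gamma\in[0,1)$ and equality in (3.2). Let $1\le q\le\infty$ and $\Theta(q,\sigma)<\theta<1$. Then there are a Hilbert space, data satisfying the standing assumptions, and a finite $q_0\in[1,q]$ such that (3.1), with $\theta_n=\theta$, $r_n=1$ and $\lambda_n=q_0^n$, has an orbit with $\|x_n\|\to\infty$.*

*The function $g$ and the mappings $T_n$ can be taken Lipschitz, and $f(x,y)=\langle Ax,y-x\rangle$ with $A$ bounded and linear. In (S2), if $\gamma=0$ and $(1-\alpha)(1-\beta)<\alpha$, the mappings $T_n$ can be taken nonexpansive.*

*Proof.* If $q=\infty$, then by continuity $\theta$ is also inadmissible for some finite $q$. So assume $q<\infty$ and put $q_0=q$. Take $\ell,k$ from Lemma 2.4(ii) if $q>1$. If $q=1$, take $\ell$ from Lemma 2.4(iii) and $k=0$.

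*Step 1: the orbit.* In (S0) put $U=1$. Otherwise put $U=1-\frac\ell2(\zeta-\zeta^{-1})$, so that $E(U)=-\ell$ and $V(U)=-\ell^2$.

In (S0) and (S1) put $\chi=\Pi=1$. In (S2) choose normalized polynomials $\tau^{(1)},\tau^{(2)},\tau^{(3)}$ with a common small variance $\eta>0$ and means
$$m_1=\frac{\ell}{1-\gamma},\qquad m_2=\frac{\ell}{(1-\alpha)\beta(1-\beta)},\qquad m_3=(1-\beta)m_2+\frac\ell\alpha,$$
and put
$$\chi=1-\gamma+\gamma\tau^{(1)},\qquad\omega=1-\beta+\beta\tau^{(2)},\qquad\Pi=(1-\alpha)\tau^{(3)}\omega+\alpha\tau^{(2)}.$$
By (3.11), in all three settings
$$E(\chi\Pi)-E(U)=\sigma\ell,\qquad V(\chi\Pi)-V(U)=\sigma\ell^2+O(\eta).$$
Let
$$W_\rho=\chi\,\Pi\cdot\big((1+\theta)\rho^{-1}\zeta^{-1}-\theta\rho^{-2}\zeta^{-2}\big).$$
At $\rho=1$ the last factor has mean $\theta-1$ and variance $-\theta(1+\theta)$. Hence
$$E(U)-E(W_1)=k,\qquad V(U)-V(W_1)=\theta(1+\theta)-\sigma\ell^2+O(\eta).$$
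Fix $\eta$ so small that the last quantity exceeds $k^2+2k/(q-1)$ if $q>1$, and is positive if $q=1$.

Use the Gaussian model if $q>1$ and the planar model if $q=1$. Below, $\varepsilon$ is taken small, and then $\rho>1$ close to $1$. Define
$$y_n=\rho^nS^n\psi,\qquad x_{n+1}=\Pi(S)y_n,\qquad s_n=x_n+\theta(x_n-x_{n-1}),\qquad w_n=\chi(S)s_n=W_\rho(S)y_n .$$
By (3.12), $\Pi(S)\psi\ne0$, so $\|x_n\|\to\infty$. We now find data that generate this orbit and have $0$ as a common solution.

*Step 2: the function and the bifunction.* Let $q>1$. Put $u_n=U(S)y_n$ and $A=U(S)-I$. The operator $A$ is skew-adjoint, it vanishes in (S0), and $y_n=T^f_1u_n$. Take $\rho^2<q$ and apply Lemmas 3.3 and 2.3 to the triples $(u_n,q^{-n}d_n,g_n)$, $n\ge1$. We obtain a Lipschitz convex function $g\ge0$ with $u_n=J_{q^n}w_n$. The second line of (3.13) gives $g(0)=0$.

Let $q=1$, so that we are in (S1) or (S2). Put $g=0$, $u_n=w_n$ and $A=W_\rho(S)-I$. Again $(I+A)y_n=u_n$. Here $E(W_1)=-\ell$ and $V(W_1)<-\ell^2$, and therefore
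$$\operatorname{Re}W_1(e^{\mathrm i\varepsilon})=1-\tfrac12\varepsilon^2\big(V(W_1)+E(W_1)^2\big)+O(\varepsilon^4)>1 .$$
Thus $A$ is monotone for $\rho$ close to $1$.

*Step 3: the mappings in (S2).* Put $z_n=\omega(S)y_n$. At $\rho=1$, the polynomials representing $s_0,y_0,z_0$ have negative, zero and positive mean, respectively. By (3.12), the points $p_1=s_0$, $p_2=y_0$, $p_3=z_0$ are distinct. Since $\eta>0$, the points $p_i'=\tau^{(i)}(S)p_i$ satisfy $\|p_i'\|\le c\|p_i\|$ for some $c<1$. Both facts persist for $\rho$ close to $1$.

Choose Lipschitz functions $\varphi_i:H\to[0,1]$ with disjoint bounded supports and $\varphi_i(p_i)=1$. Define
$$T_0x=\|x\|\sum_{i=1}^3\varphi_i(x)\frac{p_i'}{\|p_i\|},\qquad T_n=(\rho S)^nT_0(\rho S)^{-n}.$$
Then all the relations in (3.1) hold, and $\|T_nx\|\le c\|x\|$. So the $T_n$ are quasi-nonexpansive, $F(T_n)=\{0\}$, and the NST-condition (I) holds with $T=0$.

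If $\gamma=0$, the value $T_0s_0$ is irrelevant. By (3.12), at $\rho=1$,
$$\frac{\|p_3'-p_2'\|}{\|p_3-p_2\|}\longrightarrow\frac{\ell/\alpha}{\beta m_2}=\frac{(1-\alpha)(1-\beta)}{\alpha}\qquad(\varepsilon\to0).$$
When this limit is below $1$, the assignment $0\mapsto0$, $p_2\mapsto p_2'$, $p_3\mapsto p_3'$ is a strict contraction for our choice of $\varepsilon$ and $\rho$. By the Kirszbraun–Valentine theorem [20], it extends to $H$ with the same Lipschitz constant. We use this extension as $T_0$. □

For (1.1), divergence requires neither unbounded step sizes nor infinite dimension.

**Theorem 3.4.** *Let $1<q<\infty$ and $\frac{q+1}{3q-1}<\theta<1$. There are a Euclidean space, a finite polyhedral convex function $g$ on it that attains its minimum, and a periodic sequence $\{\lambda_n\}\subset(0,1]$ with $\lambda_{n+1}\le q\lambda_n$, such that (1.1) with $\theta_n=\theta$ has a nonconstant periodic orbit. In particular, for every $\theta\in(1/3,1)$ such an example exists with some finite $q$.*

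*Proof.* We construct periodic points $X_n$, values $\bar g_n\ge0$ and step sizes $\nu_n>0$ such that $\nu_{n+1}\le q\nu_n$ and the vectors $D_n=(1+\theta)X_{n-1}-\theta X_{n-2}-X_n$ satisfy
$$\langle D_n,X_m-X_n\rangle\le\nu_n(\bar g_m-\bar g_n)\qquad\text{for all }n,m.\tag{3.15}$$
One of the values will be $0$. Lemma 2.3, applied in the span of the $X_n$, then gives a polyhedral $g$ with minimum $0$ and
$$X_n=J_{\nu_n}\big(X_{n-1}+\theta(X_{n-1}-X_{n-2})\big).$$
Multiplying $g$ by a constant brings the step sizes into $(0,1]$. The orbit will follow the divergent one for a long time and then descend to the origin, where inertia carries it back to its start.

*Step 1: the constants.* As in the proof of Theorem 3.3, Lemma 3.3 applies with $U=1$ and $W_\rho=(1+\theta)(\rho\zeta)^{-1}-\theta(\rho\zeta)^{-2}$. Fix $\varepsilon,\kappa,\delta$ accordingly. Then $u_n=y_n$, and all the products $\langle y_n,y_m\rangle$ are positive. Define $B$ by $B\theta(1-\theta)=8+2\kappa$. Fix $\rho>1$ so close to $1$ that (3.13) holds and
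$$\rho^2<q,\qquad\rho e^{-\varepsilon^2/2}\le1,\qquad(\rho-1)(B+1)\le\delta,\qquad\langle y_i,y_m\rangle\le2\quad(i=0,1;\ m\ge0).$$
The integer $N$ will be taken large.

*Step 2: the cycle.* Work in $L^2(\mathbb R)\oplus\mathbb R$. Let $\xi_n=B\theta^n-\rho^n$, a decreasing sequence, and put
$$X_n=(y_n,\xi_n)\quad(0\le n\le N),\qquad X_{N+1+j}=\Big(1-\frac jN\Big)X_N\quad(0\le j\le N).$$
Put $\bar g_n=g_n$ for $1\le n\le N$ and $\bar g_{N+1+j}=(1-j/N)g_N$. Let
$$\bar g_0=\max\big\{g_0,\ g_1+q^{-1}\langle(1+\theta)X_0-X_1,X_0-X_1\rangle\big\},$$
which does not depend on $N$. With $\nu=\|X_N\|^2/(Ng_N)$, put
$$\nu_n=q^n\quad(0\le n\le N),\qquad\nu_{N+1}=\nu_{N+2}=\nu,\qquad\nu_n=(1-\theta)\nu\quad(N+3\le n\le2N+1).$$
Extend all three sequences with period $2N+2$.

For large $N$ we have $-\rho^N\le\xi_N\le-\xi_0<0$. Hence $\|X_m\|\le\|X_N\|$ for all $m$, and $\rho^{2N}\le\|X_N\|^2\le2\rho^{2N}$. It follows that $q^N/(\kappa N)\le\nu\le2q^N/(\kappa N)$. So $\nu_{n+1}\le q\nu_n$ holds around the whole cycle when $N$ is large.

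*Step 3: verification of (3.15).* The inequality is affine in $(X_m,\bar g_m)$. It is therefore enough to check it for the targets $(X_m,\bar g_m)$ with $0\le m\le N$, and for $(0,0)$. Write the target point as $X=(y,\xi)$.

*Case $2\le n\le N$.* Here $D_n=\big(d_n,\rho^n(1-1/\rho)(1-\theta/\rho)\big)$ and $\xi-\xi_n\le(B+1)\rho^n$. The last coordinate contributes at most $\delta\rho^{2n}$, so (3.15) follows from (3.13). The case $m=n$ is trivial.

*Case $n=1$.* Here $D_1=(1+\theta)X_0-X_1$, and the target $X_0$ is covered by the choice of $\bar g_0$. For the other targets $X\ne X_1$, the first coordinate contributes at most $6$. The last coordinate of $D_1$ is at least $B-1\ge1$, while
$$\xi-\xi_1\le2-B\theta(1-\theta)=-6-2\kappa.$$
Thus $\langle D_1,X-X_1\rangle\le-2\kappa\le-\kappa\rho^2=-\nu_1\bar g_1$, which suffices.

*Case $n=0$.* Here $D_0=-\frac\theta NX_N-X_0$. For $X\ne X_0$, the first coordinate contributes at most $3$, and $\xi-\xi_0\le-1$. The last coordinate of $D_0$ is $-\theta\xi_N/N-\xi_0$, which tends to $+\infty$ with $N$. Hence $\langle D_0,X-X_0\rangle\le-\bar g_0$ for large $N$, uniformly in the target.

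*Case $n=N+1$.* Here $X_n=X_N$ and $D_n=\theta(X_N-X_{N-1})$. For $m<N$, the bound $\rho e^{-\varepsilon^2/2}\le1$ gives $\langle y_N-y_{N-1},y_m\rangle\le0$. Also
$$\langle y_N-y_{N-1},y_N\rangle\ge(1-e^{-\varepsilon^2/2})\rho^{2N},\qquad(\xi_N-\xi_{N-1})(\xi-\xi_N)\le0.$$
So for the targets $X_0,\dots,X_{N-1}$ and $0$, the left side of (3.15) is at most $-\theta(1-e^{-\varepsilon^2/2})\rho^{2N}$. The right side is at least $-\nu g_N\ge-2\rho^{2N}/N$. This suffices for large $N$, and the target $X_N$ is trivial.

*Case $N+2\le n\le2N+1$.* We have $D_{N+2}=X_N/N$, and $D_n=(1-\theta)X_N/N$ for the later indices. Thus $D_n/\nu_n=g_NX_N/\|X_N\|^2$, and (3.15) becomes
$$g_N\frac{\langle X_N,X_m\rangle}{\|X_N\|^2}\le\bar g_m.$$
This is an equality at the origin. For $0\le m\le N$ it follows from $\|X_m\|\le\|X_N\|$ and $\bar g_m\ge g_N$. □

**Remark 3.1.**

(i) For $q=\infty$, admissibility reads $(1+\sigma)\theta(1+\theta)\le(1-\theta)^2$. Apart from the equality case, this is the condition obtained from averaged mappings [3, 14, 16]. Since $M'(0)>0$, every finite $q$ gives a strictly larger range.

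(ii) Let $\sigma>0$. Then $\Theta(1,\sigma)$ is the root in $(0,1)$ of $\sigma\theta(1+\theta)=(1-\theta)^2$. The planar example shows that this is already the threshold when $g=0$. By (2.3), $\Theta(q,\sigma)=\Theta(1,\sigma)$ exactly when
$$q\le1+\frac{\sigma}{1-\Theta(1,\sigma)}.$$
In this range, adding the minimization problem does not reduce the permitted inertia.

(iii) Optimality is proved only in the classes stated. In (S1) and (S2), our examples with $\Theta(q,\sigma)<\theta\le\Theta(1,\sigma)$ are infinite-dimensional and have unbounded step sizes. In (S2), nonexpansive mappings may allow more inertia than quasi-nonexpansive ones outside the parameter range named in Theorem 3.3.

The next consequence does not require a common solution of its two component problems.

**Corollary 3.1.** *Let $0<\theta<1$ and $\lambda,L>0$. The following statements are equivalent.*

(a) *In every real Hilbert space, for every proper convex lower semi-continuous $g$ and every $C:H\to H$ such that $\langle Cx-Cy,x-y\rangle\ge L^{-1}\|Cx-Cy\|^2$ and $\partial g+C$ has a zero, every sequence*
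$$s_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=J_\lambda(s_n-\lambda Cs_n)$$
*converges weakly to a zero of $\partial g+C$.*

(b) $\displaystyle\lambda L\le\frac{2(1-\theta)^2}{1-\theta+2\theta^2}$.

*Proof.* Assume (b), so that $\lambda L<2$, and let $p_0$ be a zero of $\partial g+C$. Replacing $g$ by $g+\langle Cp_0,\cdot\rangle$ and $C$ by $C-Cp_0$ changes neither the iteration nor the zeros. So we may assume that $\Omega:=\operatorname{argmin}g\cap C^{-1}(0)\ne\emptyset$.

The nonexpansive mapping $Q=I-\lambda C$ belongs to $\mathcal Q(\sigma)$ with $\sigma=\lambda L/(2-\lambda L)$, and (b) says that $\theta\le\Theta(1,\sigma)$. Apply Lemma 3.2 with $Q_n=Q$ and $R_n=I$. Since $a_n,b_n\to0$, every weak cluster point lies in $F(Q)\cap\operatorname{argmin}g=\Omega$, as in Theorem 3.1. This proves (a).

If (b) fails, take $H=\mathbb C$ and $g=0$. Let $C$ be multiplication by $(1-z)/\lambda$, where $z=e^{\mathrm i\varepsilon}/(1+\theta-\theta e^{-\mathrm i\varepsilon})$. Then
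$$|1-z|^2=(1-\theta)^2\varepsilon^2+o(\varepsilon^2),\qquad2\operatorname{Re}(1-z)=(1-\theta+2\theta^2)\varepsilon^2+o(\varepsilon^2).$$
So $C$ satisfies the hypothesis of (a) for small $\varepsilon>0$, while $x_n=e^{\mathrm in\varepsilon}$ is an orbit that does not converge. □

## 4. Numerical examples

The values below are evaluations of (1.3) and (2.4), rounded to three decimals.

**Example 4.1.** The thresholds for some growth factors are as follows. The value $1$ in the first row is itself excluded.

| $q$ | $1$ | $1.1$ | $2$ | $2.5$ | $4$ | $10$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| (S0): $\Theta(q,0)$ | $1$ | $0.913$ | $0.600$ | $0.538$ | $0.455$ | $0.379$ | $0.333$ |
| (S1): $\Theta(q,1)$ | $0.333$ | $0.333$ | $0.333$ | $0.333$ | $0.312$ | $0.269$ | $0.236$ |

For instance, suppose that $g$ has a minimizer and that the step sizes in (1.1) have divergent sum and at most double at each iteration. Then the constant inertia $3/5$ gives weak convergence. Every larger constant below $1$ can produce a cycle.

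**Example 4.2.** The experiment in [19] uses
$$\lambda_n=1,\qquad r_n=\frac n{n+1},\qquad \alpha_n=\frac{2n}{5n+1},\qquad \beta_n=\frac{2n}{3n+1},\qquad \gamma_n=\frac1{3n+1},$$
with the summable inertia $\theta_n=2^{-n}$. The limiting weights $(\alpha,\beta,\gamma)=(2/5,2/3,0)$ give
$$\sigma=1+\frac{15}2+\frac32=10,\qquad\Theta(1,10)=\frac{\sqrt5-2}{3}\approx0.079 .$$
Condition (3.2) can be met with any $\sigma>10$. So every constant inertia below $(\sqrt5-2)/3$ gives weak convergence for all data satisfying the standing assumptions. For the limiting weights we have $(1-\alpha)(1-\beta)=1/5<\alpha$. By Theorem 3.3, the bound for those weights is optimal even among nonexpansive families.

**Example 4.3.** For a general maximal monotone operator in place of $\partial g$, Lorenz and Pock [14] prove convergence of the method in Corollary 3.1 when $1-3\theta>(1-\theta)^2\lambda L/2$. This requires $\theta<\sqrt5-2$ when $\lambda L=1$, and excludes $\theta\ge1/3$ for every step size. For subdifferentials, Corollary 3.1 allows $\theta=1/3$ when $\lambda L=1$, and $\theta=1/2$ when $\lambda L=1/2$. Neither value can be increased.
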